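# THE PRICE OF PAIRING IN COMBINATORIAL DUELING BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a combinatorial dueling bandit, the learner offers two super arms of $k$ out of $N$ arms and also decides which arm is compared with which. We measure the value of this second decision by handing it to an adversarial user. For a class of $M$ score functions and long horizons $T$, we show that the minimax regret is $\Theta(\sqrt{(N-k)T\log M})$ when the learner pairs the arms. When the user pairs them and $k\le N/2$, the minimax regret over all families of feasible super arms grows by a factor
$$\Theta\Big(\sqrt{\log N/\log(N/k)}\Big).$$
For $k>N/2$ the factor is $\sqrt{N/(N-k)}$ up to $\sqrt{\log N}$. For $d$-dimensional linear scores and $N=O(k)$, the optimal regret against such a user is $\widetilde\Theta(\sqrt{dkT})$. This is a factor $\sqrt d$ below the bound previously known when the learner controls the pairing. The main tool is an inequality for the electrical network formed by arbitrarily matching two independent random sets.

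## 1 INTRODUCTION

The paper *Combinatorial Dueling Bandits* (Anonymous; "the CDB paper" below) considers a learner who shows two slates of $k$ items and receives $k$ item-level comparisons. The reward of a slate does not depend on its order, so the learner may match the slates in whatever way is most informative. Its algorithms, LinCDB and NCDB, use the Hungarian algorithm to place items with uncertain score differences opposite each other.

A person looking at two slates need not cooperate. She may compare each item with the most similar item on the other side, and a shared item with itself. The interface may also sort both slates by price. Such pairings can discard most of the information. If the slates are $\{1,\dots,k\}$ and $\{2,\dots,k+1\}$, sorted pairing measures the one relevant difference, between items $1$ and $k+1$, through a chain of $k$ noisy comparisons. We therefore ask:

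*How much regret does the learner lose if it chooses the two super arms but someone else chooses the pairs?*

A direct Cauchy–Schwarz argument allows a loss of $\sqrt k$ even for $k\le N/2$. We show that the true loss there is at most $O(\sqrt{\log N})$. Put
$$\rho=\frac{\log N}{\log(N/k)}.$$
Our contributions are the following.

1. **An algorithm for arbitrary pairings.** BlindCDB has leading regret term $\sqrt{\rho(N-k)T\log M}$ against any user, including one who knows the scores and adapts to the history. Under uniformly random pairing, the factor $\rho$ disappears (Theorem 1).

2. **Matching lower bounds.** Random pairing is optimal up to a constant for a learner who controls the pairing. Without that control, the factor $\rho$ is necessary for every $k\le N/2$ (Theorem 3).

3. **Linear scores.** For $N=O(k)$ we determine both rates up to logarithms. We also recover the LinCDB bound in polynomial time without any matching step (Theorems 2 and 4, Proposition 1).

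The table lists the long-horizon minimax regret divided by $\sqrt{T\log M}$, up to constants.

| Feasible super arms | Learner pairs | User pairs |
|---|---|---|
| worst family, $k\le N/2$ | $\sqrt N$ | $\sqrt{\rho N}$ |
| all $k$-sets, $k\le N^{1-c}$, fixed $c>0$ | $\sqrt N$ | $\sqrt N$ |
| all $k$-sets, $k=N/2$ | $\sqrt N$ | between $\sqrt{N\log N/\log\log N}$ and $\sqrt{N\log N}$ |
| all $k$-sets or worst family, $k>N/2$ | $\sqrt{N-k}$ | between $\sqrt N$ and $\sqrt{N\log N}$ |

Appendix A discusses earlier work and the techniques we borrow.

## 2 PROBLEM SETTING

**Two protocols.** Fix $1\le k<N$ and $T\ge2$. In round $t$, an adaptive environment reveals contexts $x_{t,1},\dots,x_{t,N}\in\mathcal X$ and a nonempty family $\mathcal S_t$ of $k$-subsets of $[N]$. The *unconstrained* case, where $\mathcal S_t$ contains all $k$-sets, is that of the CDB paper. The learner picks $S_t^1,S_t^2\in\mathcal S_t$, which may overlap. A *pairing* $\pi_t$ is a bijection from $S_t^1$ to $S_t^2$, viewed as a set of $k$ ordered pairs.

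Under *learner pairing*, the learner picks $\pi_t$. Under *user pairing*, an adversary picks it, knowing the true scores, the algorithm, the history and both super arms. In either case $\pi_t$ is revealed, and it is fixed before the current outcomes are drawn.

**Reward function.** For a score function $r$, write $r_t=(r(x_{t,i}))_{i\le N}$. For $u\in\mathbb R^N$, let
$$u(S)=\sum_{i\in S}u_i,\qquad \|u\|_\pi^2=\sum_{(i,j)\in\pi}(u_i-u_j)^2 .$$
The reward of $S$ is $r_t^*(S)$, where $r^*$ is unknown. Rewards are not observed.

**Stochastic preference model.** For each $(i,j)\in\pi_t$, the learner sees whether $i$ beats $j$. This has probability $\mu(r^*_{t,i}-r^*_{t,j})$, where $\mu(z)=1/(1+e^{-z})$. The $k$ outcomes are conditionally independent, except in Theorem 1(b).

**Assumption 1.** *The function $r^*$ belongs to a known class $\mathcal R$. For some $B\ge1$, every $r\in\mathcal R$ satisfies $|r(x)-r(x')|\le B$ on $\mathcal X$.*

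We write $\kappa=\dot\mu(B)$, and note that $\kappa B^2\le1$.

**Performance measure.** We use the average regret
$$Reg_T=\sum_{t=1}^T\Big[\max_{S\in\mathcal S_t}r_t^*(S)-\tfrac12r_t^*(S_t^1)-\tfrac12r_t^*(S_t^2)\Big].$$
Let $\mathfrak R^{\rm L}$ and $\mathfrak R^{\rm U}$ be the minimax expected regrets under learner and user pairing, for the worst class with $|\mathcal R|\le M$ and $B=1$. The subscript "unc" restricts the environment to the unconstrained case. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 3 GENERAL SCORE FUNCTIONS

### 3.1 THE BLINDCDB ALGORITHM

BlindCDB is a form of Feel-Good Thompson sampling (Zhang, 2022; Li et al., 2024) with an elimination step. A candidate gains weight when it explains the outcomes, and also when it claims that the learner is incurring regret. The algorithm uses no model of the user.

---

**Algorithm 1** BlindCDB, for a class of size $M$ and a rate $\eta$

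1. Set $\mathcal R_1=\mathcal R$ and let $q_1$ be uniform. For $t=1,\dots,T$, repeat steps 2–6.
2. For each $r\in\mathcal R$, fix $S_t(r)\in\arg\max_{S\in\mathcal S_t}r_t(S)$.
3. Draw $r^1,r^2$ independently from $q_t$, and play $S_t(r^1)$ and $S_t(r^2)$.
4. Observe $\pi_t$ and the outcomes. Let $\ell_t(r)$ be the product of the $k$ outcome probabilities under $r$, and set $\mathcal L_t(r)=\prod_{s\le t}\ell_s(r)$.
5. Set $\mathcal R_{t+1}=\{r\in\mathcal R_t:\ MT\,\mathcal L_t(r)\ge\max_{r'\in\mathcal R_t}\mathcal L_t(r')\}$.
6. On $\mathcal R_{t+1}$, set $q_{t+1}(r)\propto q_t(r)\,e^{\eta b_t(r)}\,\ell_t(r)^{1/2}$, where
$$b_t(r)=r_t(S_t(r))-\mathbb E_{r'\sim q_t}\,r_t(S_t(r'))\in[0,kB].$$

---

### 3.2 REGRET ANALYSIS

Averaged over the learner's randomization, the user's pairs form a weighted graph with Laplacian $L$. The difficulty of estimating $\langle r_t^*,v\rangle$ from this graph is the electrical energy
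$$\|v\|_{L^+}^2=\sup_u\{2\langle u,v\rangle-u^\top Lu\}\in[0,\infty].$$
The user can make the graph poorly connected. Our key lemma shows that she cannot make the energy large, on average, in the directions the learner is sampling.

**Lemma 1.** *Let $S,S'$ be independent, identically distributed $k$-subsets of $[N]$. Let $\pi$ be a pairing of them with an arbitrary conditional law, and let $Q$ be any event. Define the Laplacian $L$ by $u^\top Lu=\mathbb E[1_Q\|u\|_\pi^2]$. Suppose that $G=\{\mathbb P(Q\mid S)\ge3/4\}$ has positive probability, and put $\bar p=\mathbb E[\mathbf 1_S\mid G]$. Then*
$$\mathbb E\big[1_G\,\|\mathbf 1_S-\bar p\|_{L^+}^2\big]\le96\,\rho\,(N-k).$$

When $Q$ always holds, this gives $\mathbb E\|\mathbf 1_S-\mathbb E\mathbf 1_S\|_{L^+}^2\le96N\log N$. Treating the $k$ pairs separately gives only $O(kN)$.

**Theorem 1** (BlindCDB). *Let $\Gamma=\rho(N-k)$ under user pairing, and let $\Gamma=N-k$ if each $\pi_t$ is drawn uniformly at random. Set*
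$$\eta=\min\Big\{\frac1{kB},\sqrt{\frac{\kappa\log(M+1)}{1536\,\Gamma T}}\Big\}.$$

*(a) Algorithm 1 satisfies*
$$\mathbb E\,Reg_T\le80\sqrt{\Gamma T\log(M+1)/\kappa}+O\big(kBM\log(MT)\big).$$

*(b) Under user pairing, omit the elimination, replace $\ell_t^{1/2}$ by $\ell_t^{1/(2k)}$, and replace $\Gamma$ by $k\Gamma$ in $\eta$. Then, even if the outcomes within a round are arbitrarily dependent,*
$$\mathbb E\,Reg_T\le80\sqrt{k\Gamma T\log(M+1)/\kappa}+kB\log(M+1).$$

Part (a) gives the sharp leading term. Its additive term cannot be removed for general classes (Remark 1), but it becomes polynomial in the dimension for linear ones. Part (b) depends only logarithmically on $M$ at every horizon.

## 4 LINEAR SCORE FUNCTIONS

Now let $r^*(x)=\theta_*^\top x$ with $\theta_*$ in the unit ball of $\mathbb R^d$, and let $\mathcal X$ have diameter at most $B$.

### 4.1 THE ALGORITHMS

Our first algorithm is BlindCDB on a $1/(kBT^2)$-net of the unit ball. Its running time is exponential in $d$.

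The second, PertCDB, adapts linear Thompson sampling (Agrawal & Goyal, 2013). For a pair $(i,j)\in\pi_t$, write $z=x_{t,i}-x_{t,j}$. Set
$$V_t=I+\sum_{s<t}\sum_{\pi_s}zz^\top,\qquad \Delta=d\log(1+kTB^2),\qquad \gamma=2+\frac{\sqrt{\Delta+2\log T}}{\kappa}.$$
Let $\hat\theta_t$ maximize the likelihood over the unit ball, and draw $\nu_t\sim\mathcal N(0,V_t^{-1})$. PertCDB plays a best super arm $S_t^1$ for $\hat\theta_t$ and a best super arm $S_t^2$ for $\hat\theta_t+\gamma\nu_t$. In the unconstrained case, this selection takes two sorts.

### 4.2 REGRET ANALYSIS

**Theorem 2.** *Take $\Gamma$ as in Theorem 1, and tune $\eta$ with $\min\{\Gamma,dk\}$ in its place. BlindCDB on the net satisfies*
$$\mathbb E\,Reg_T=\widetilde O\Big(\sqrt{dT\min\{\Gamma,dk\}/\kappa}+kBd^2\Big).$$

**Proposition 1.** *Under user pairing, PertCDB satisfies $\mathbb E\,Reg_T=\widetilde O(d\sqrt{kT}/\kappa+kBd)$.*

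The CDB paper gives $\widetilde O(d\sqrt{kT}/\kappa)$ for LinCDB under learner pairing. The leading term of Theorem 2 is never larger, up to logarithms. It is smaller by a factor $\sqrt d$ when $N=O(k)$, although the contexts are adaptive and the user chooses the pairs.

## 5 LOWER BOUNDS

**Theorem 3.** *Let $M\ge N^4$ and $T\ge N^3\log^2M$.*

*(a) For all $k$, $\ \mathfrak R^{\rm L}_{\rm unc}\gtrsim\sqrt{(N-k)T\log M}$.*

*(b) For all $k$, $\ \mathfrak R^{\rm U}_{\rm unc}\gtrsim\sqrt{NT\log M}$.*

*(c) For $k\le N/2$, $\ \mathfrak R^{\rm U}\gtrsim\sqrt{\rho NT\log M}$.*

*(d) For $N=2k\ge4$, $\ \mathfrak R^{\rm U}_{\rm unc}\gtrsim\sqrt{NT\log M\cdot\log N/\log\log N}$.*

These bounds use i.i.d. contexts and a fixed pairing rule that ignores $r^*$. In (b), the user sorts both slates. In (d), she pairs similar items by a minimum-cost matching.

If $M\ge N^4$ and $T\ge M^3$, then $kM\log(MT)\lesssim\sqrt T$. Theorems 1 and 3 therefore give the table in Section 1, and in particular our main result.

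**Corollary 1** (The price of pairing). *Let $M\ge N^4$ and $T\ge M^3$. Then $\mathfrak R^{\rm L}\asymp\mathfrak R^{\rm L}_{\rm unc}\asymp\sqrt{(N-k)T\log M}$ for all $k$, and*
$$\frac{\mathfrak R^{\rm U}}{\mathfrak R^{\rm L}}\asymp\sqrt{\frac{\log N}{\log(N/k)}}\qquad\text{for all }k\le N/2 .$$

**Theorem 4.** *Consider unconstrained linear instances with $B=1$ and $T\ge8d^2N^2$. The minimax regret is $\Omega(\sqrt{\min\{k,N-k\}\,dT})$ under learner pairing and $\Omega(\sqrt{kdT})$ under user pairing.*

For $N=O(k)$ and long horizons, the two linear rates are thus $\widetilde\Theta(\sqrt{(N-k)dT})$ and $\widetilde\Theta(\sqrt{kdT})$.

## 6 CONCLUSION

Control of the pairing is worth a constant factor when $k\le N^{1-c}$, and at most $O(\sqrt{\log N})$ when $k\le N/2$. It is worth a polynomial factor only when a super arm contains almost every arm.

Some gaps remain. For $k>N/2$, our bounds under user pairing differ by $\sqrt{\log N}$. In the unconstrained case with $k\le N/2$, they differ by at most $\sqrt\rho$, and by $\sqrt{\log\log N}$ at $k=N/2$. We have not optimized the dependence on $\kappa$, and we do not know whether the rate of Theorem 2 can be attained in polynomial time.

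## A RELATED WORK

**Dueling bandits.** With a single duel there is only one pairing, so our question does not arise. Saha & Krishnamurthy (2022) treat general classes in that setting. Ben Yahmed et al. (2026) and Zhang et al. (2026) study the dependence on the link slope. Saha & Gopalan (2019) use ranking feedback within one subset. We take the two independent samples and the optimistic bonus from Li et al. (2024), and the decoupling scheme from Zhang (2022).

**Combinatorial semi-bandits.** With numerical feedback and general classes, Qin & Zhang (2026) obtain the rate $\sqrt{kNT\log M}$. For fixed $B$, Theorem 1(b) comes within $\sqrt{\log N}$ of it using adversarially paired comparisons. Russo & Van Roy (2016) showed, for Bayesian regret, that independence across arms can save a factor $\sqrt k$. Our count of highly informative rounds follows their eluder argument (2013).

**Cuts, matchings and electrical flows.** User pairing resembles the cut-matching game of Khandekar et al. (2006), in which one player names two sets and an opponent matches them. Here the sets must also earn reward, may overlap, and have new scores in every round. The geometry of Theorem 3(c,d) is inspired by the lower bounds for that game due to Orecchia et al. (2008) and Sherman (2009).

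Lemma 1 is related to the localization of electrical flows (Schild et al., 2018). We recall the combination of heat kernel, logarithmic mean and entropy dissipation from the sharpening of that result by Gurel-Gurevich et al. (2026). That reference is cited from memory, and we use no statement from it. Localization concerns currents between single edges. Lemma 1 concerns whole matchings, and its vertex weights and median argument produce the denominator $\log(N/k)$.

**Lower bounds.** Hiding one expert inside one of many groups follows Ito (2024) and Chase et al. (2025). Remark 1 adapts the low-noise obstruction of Jia et al. (2024).

## B THEORETICAL ANALYSIS OF BLINDCDB

### B.1 PROOF OF LEMMA 1

**Heat flow.** Let $K=N/k$, $w_i=\mathbb P(i\in S)+1/K$ and $W=\operatorname{diag}(w)$. Then $\sum_iw_i=2k$. Define
$$\mathbf H_s=e^{-sW^{-1}L}W^{-1}=W^{-1/2}e^{-sW^{-1/2}LW^{-1/2}}W^{-1/2}.$$
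This matrix is symmetric, and it is entrywise nonnegative because $L$ is a Laplacian. It satisfies $\mathbf H_sW\mathbf H_s=\mathbf H_{2s}$. Let $h_{s,a}$ be its column $a$. Diagonalizing $W^{-1/2}LW^{-1/2}$ gives the following identity in $[0,\infty]$:
$$\|v\|_{L^+}^2=\int_0^\infty v^\top\mathbf H_sv\,ds=2\sum_aw_a\int_0^\infty\langle v,h_{s,a}\rangle^2\,ds.\tag{1}$$

Fix $a$ and write $h=h_{s,a}$. It solves $W\dot h=-Lh$ and starts from $\mathbf 1_{\{a\}}/w_a$. Hence $\langle w,h\rangle=1$ for all $s$. By the choice of $w$,
$$0\le h(S)\le K,\qquad \mathbb E\,h(S)\le1.\tag{2}$$

**Entropy dissipation.** Define
$$\Phi(h)=\sum_iw_i\int_0^{h_i}\log(1+ky)\,dy,\qquad \mathcal D=\sum_{(i,j)\in\pi}(h_i-h_j)\log\frac{1+kh_i}{1+kh_j}.$$
Both are nonnegative, and
$$-\frac{d}{ds}\Phi(h)=\sum_i(Lh)_i\log(1+kh_i)=\mathbb E[1_Q\mathcal D].$$
At $s=0$ we have $\Phi\le\log(1+k/w_a)\le\log(N+1)$. Therefore
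$$\int_0^\infty\mathbb E[1_Q\mathcal D]\,ds\le\log(N+1).\tag{3}$$

**From pairs to sets.** Put $A=h(S)+1$ and $A'=h(S')+1$. Apply the log-sum inequality in both directions to the numbers $h_i+1/k$. Since $\pi$ is a bijection, this gives
$$\mathcal D\ge(A-A')\log(A/A').$$
The logarithmic mean $(A-A')/\log(A/A')=\int_0^1A^y(A')^{1-y}dy$ is symmetric and increasing in each argument. If $\min\{h(S),h(S')\}\le2$, then by (2) one argument is at most $3$ and the other is at most $3K$. In that case
$$(h(S)-h(S'))^2\le\frac{3(K-1)}{\log K}\,\mathcal D.\tag{4}$$

**A median argument.** Let $c$ be a median of $h(S')$. By (2) and Markov's inequality, $c\le2$.

Condition on a value of $S$ for which $G$ holds. By independence, $c$ lies weakly between $h(S)$ and $h(S')$ with probability at least $1/2$. With probability at least $1/4$, this happens together with $Q$. On that event, (4) applies and $(h(S)-c)^2\le(h(S)-h(S'))^2$. The conditional mean minimizes squared deviation, so
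$$\mathbb E\big[1_G\langle\mathbf 1_S-\bar p,h\rangle^2\big]\le\mathbb E\big[1_G(h(S)-c)^2\big]\le\frac{12(K-1)}{\log K}\,\mathbb E[1_Q\mathcal D].$$
Substituting into (1) and using (3),
$$\mathbb E\big[1_G\|\mathbf 1_S-\bar p\|_{L^+}^2\big]\le2\cdot2k\cdot\frac{12(K-1)}{\log K}\log(N+1)\le96\rho(N-k).\qquad\square$$

### B.2 PROOF OF THEOREM 1

Let $\mathbb E_t$ and $\mathbb P_t$ condition on the past and on the contexts and family of round $t$. Define
$$\delta_t(r)=\frac\kappa8\|r_t-r_t^*\|_{\pi_t}^2 .$$
Call round $t$ *loud* if $\delta_t(r)>1$ for some $r\in\mathcal R_t$. Set
$$\xi_t=\mathbb P_t(\text{loud}),\qquad \bar b_t=\sum_rq_t(r)b_t(r),\qquad I_t=\sum_rq_t(r)\,\mathbb E_t\min\{1,\delta_t(r)\}.$$

**Lemma 2.** *The inequality $\bar b_t\le\sqrt{768\,\Gamma I_t/\kappa}+8kB\xi_t$ holds in each of the following cases:*

*(i) any pairing, with $\Gamma=\rho(N-k)$;*

*(ii) uniformly random pairing, with $\Gamma=N-k$;*

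*(iii) any pairing and linear scores, with $\Gamma=dk$.*

*Proof.* We drop the index $t$. Let $r$ be the first sample, let $e=r-r^*\in\mathbb R^N$, and let $Q$ be the event that the round is not loud. We have $\bar b=\mathbb E[r(S^1)-r(S^2)]$, and the integrand lies in $[0,kB]$.

Suppose some super arms are declared *good*. Let $G$ be the event that $S^1$ is good, and put $\alpha=\mathbb P(G)$ and $\bar p=\mathbb E[\mathbf 1_{S^1}\mid G]$. The set $S^2$ is independent of $(r,S^1)$, and $\mathbb E[1_G\langle r^*,\mathbf 1_{S^1}-\bar p\rangle]=0$. Splitting on whether both sets are good gives
$$\bar b\le2(1-\alpha)kB+\alpha\,\mathbb E\big[1_G\langle e,\mathbf 1_{S^1}-\bar p\rangle\big].\tag{5}$$
The last term is read as zero if $\alpha=0$.

(i) Take $G$ and $L$ as in Lemma 1. Markov's inequality gives $1-\alpha\le4\xi$. On $Q$, every surviving candidate has $\delta\le1$, so $\mathbb E[e^\top Le]\le8I/\kappa$. By Cauchy–Schwarz and Lemma 1, the last term of (5) is at most $\sqrt{(8I/\kappa)\cdot96\rho(N-k)}$.

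(ii) For a candidate $r$ with error vector $e$, the mean of $\delta(r)$ over pairings of $S,S'$ is
$$\bar\delta_r(S,S')=\frac{\kappa}{8k}\sum_{i\in S,\,j\in S'}(e_i-e_j)^2 .$$
We need two facts about it.

First, $\sqrt{\bar\delta_r}$ satisfies the triangle inequality. This is Minkowski's inequality for independent uniform elements of three sets.

Second, every pairing has $\delta(r)\le2\bar\delta_r$. To see this, let $u,u'$ be the centered restrictions of $e$ to $S,S'$, and let $m$ be the difference of their means. Then $\|e\|_\pi^2\le2\|u\|^2+2\|u'\|^2+km^2$, whereas its average over pairings is $\|u\|^2+\|u'\|^2+km^2$. It follows that $\delta(r)>\bar\delta_r/2$ with probability at least $1/3$ whenever $\bar\delta_r>0$.

Call $S,S'$ *far* if $\bar\delta_r(S,S')>2$ for some surviving $r$. By the second fact, $S^1,S^2$ are far with probability at most $3\xi$. So there is a fixed $S_0$ from which $S^1$ is far with probability at most $3\xi$. Declare a set good if it is not far from $S_0$. Then $1-\alpha\le3\xi$.

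For two good sets and any surviving $r$, the two facts give $\bar\delta_r\le8$ and $\delta(r)\le16$. Hence $\min\{1,\delta(r)\}\ge\delta(r)/16$. With $\bar e=\langle\bar p,e\rangle/k$, we obtain
$$I\ge\frac{\kappa\alpha^2}{128k}\,\mathbb E\sum_{i,j}\bar p_i\bar p_j(e_i-e_j)^2=\frac{\kappa\alpha^2}{64}\,\mathbb E\sum_i\bar p_i(e_i-\bar e)^2 .$$
Also,
$$\mathbb E\Big[1_G\sum_{i:\bar p_i>0}\frac{(1_{i\in S^1}-\bar p_i)^2}{\bar p_i}\Big]=\alpha\sum_{i:\bar p_i>0}(1-\bar p_i)\le N-k.$$
Subtracting $\bar e$ from every coordinate of $e$ leaves (5) unchanged. By Cauchy–Schwarz, its last term is at most $\sqrt{64(N-k)I/\kappa}$.

(iii) The two sets have the same law, so $\bar b=\mathbb E\langle\theta-\theta_*,\sum_\pi z\rangle$. The loud event contributes at most $2kB\xi$. Let $\Sigma=\mathbb E[1_Q\sum_\pi zz^\top]$. On $Q$, every $z$ lies in the range of $\Sigma$ almost surely. Moreover,
$$\mathbb E\|\theta-\theta_*\|_\Sigma^2\le8I/\kappa,\qquad \mathbb E\Big[1_Q\Big\|\sum_\pi z\Big\|_{\Sigma^+}^2\Big]\le k\operatorname{tr}(\Sigma^+\Sigma)\le kd.$$
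Cauchy–Schwarz completes the proof. $\square$

**The potential.** The function $\psi(y)=\log(1+e^y)$ has $\psi''\ge\kappa$ on $[-B,B]$. For $a,b$ in this interval,
$$\sqrt{\mu(a)\mu(b)}+\sqrt{\mu(-a)\mu(-b)}=e^{\psi((a+b)/2)-\psi(a)/2-\psi(b)/2}\le e^{-\kappa(a-b)^2/8}.$$
Conditionally on everything before the outcomes of round $t$, independence gives
$$\mathbb E\sqrt{\ell_t(r)/\ell_t(r^*)}\le e^{-\delta_t(r)}.\tag{6}$$
Define
$$Z_t=\sum_{r\in\mathcal R_t}e^{\eta\sum_{s<t}b_s(r)}\sqrt{\mathcal L_{t-1}(r)/\mathcal L_{t-1}(r^*)},$$
so that $Z_1=M$. We use $e^y-1\le2y$ on $[0,1]$ and $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$. By (6) and Lemma 2,
$$\frac{\mathbb E_tZ_{t+1}}{Z_t}\le\sum_rq_t(r)\,\mathbb E_te^{\eta b_t(r)-\delta_t(r)}\le1+2\eta\bar b_t-\frac{I_t}2\le\exp\Big(\frac{1536\eta^2\Gamma}\kappa+16\eta kB\xi_t\Big).$$
Let $E=\{r^*\in\mathcal R_{T+1}\}$ and
$$X=\eta\sum_tb_t(r^*)-\frac{1536\eta^2\Gamma T}{\kappa}-16\eta kB\sum_t\xi_t .$$
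Iterating the previous bound and keeping only the term $r^*$ in $Z_{T+1}$ gives $\mathbb E[1_Ee^X]\le M$. By Jensen's inequality,
$$\mathbb E[1_EX]\le\mathbb E\log(1+1_Ee^X)\le\log(M+1).$$
The conditional expected regret of round $t$ equals $b_t(r^*)$. Our choice of $\eta$ therefore yields
$$\mathbb E\,Reg_T\le80\sqrt{\frac{\Gamma T\log(M+1)}\kappa}+kB\Big(\log(M+1)+16\,\mathbb E\#\{\text{loud rounds}\}+T\,\mathbb P(E^c)\Big).\tag{7}$$

**Counting loud rounds.** Each ratio $\mathcal L_t(r)/\mathcal L_t(r^*)$ is a nonnegative martingale. Ville's inequality and a union bound give $\mathbb P(E^c)\le1/T$.

By (6), the same argument applies to $\sqrt{\mathcal L_t(r)/\mathcal L_t(r^*)}\exp(\sum_{s\le t}\delta_s(r))$. With probability at least $1-1/T$, this quantity is at most $MT$ for all $r$ and $t$. Combining both events with the elimination rule, we have with probability at least $1-2/T$ that
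$$\sum_{s<t}\delta_s(r)\le\beta:=\tfrac32\log(MT)\qquad\text{for all }t\text{ and all }r\in\mathcal R_t.\tag{8}$$
Under (8), each candidate makes at most $\beta+1$ rounds loud. The expected number of loud rounds is thus at most $M(\beta+1)+2$, which proves (a).

**Part (b).** For any dependence among the outcomes, Hölder's inequality replaces (6) by
$$\mathbb E\,(\ell_t(r)/\ell_t(r^*))^{1/(2k)}\le e^{-\delta_t(r)/k}.$$
We always have $\delta_t(r)/k\le\kappa B^2/2\le1$. Repeat the argument with $\delta_t/k$ in place of $\delta_t$. No round is loud, no candidate is removed, and Lemma 2(i) holds with $k\Gamma$ in place of $\Gamma$. Inequality (7) then gives the claim. $\square$

## C THEORETICAL ANALYSIS FOR LINEAR SCORES

### C.1 PROOF OF THEOREM 2

The net can be chosen with $M\le(3kBT^2)^d$ points. Replace $\theta_*$ by its nearest net point, keeping the strategies of the environment and the user fixed. Each of the $kT$ outcome probabilities moves by at most $1/(4kT^2)$. The law of the interaction therefore moves by at most $1/(4T)$ in total variation. The regret of any fixed trajectory moves by at most $1/T$. At a cost of $O(kB)$, we may thus assume that $\theta_*$ is in the net.

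By Lemma 2, inequality (7) holds with $\min\{\Gamma,dk\}$. It remains to count loud rounds. Let $U_t=I+\frac\kappa8\sum_{s<t}\sum_{\pi_s}zz^\top$. Under (8), each surviving $\theta$ has $\|\theta-\theta_*\|_{U_t}^2\le\beta+4$. In a loud round, one of them has $\|\theta-\theta_*\|_{U_{t+1}-U_t}^2>1$. Hence
$$\det U_{t+1}\ge\Big(1+\frac1{\beta+4}\Big)\det U_t .$$
Since $\det U_{T+1}\le(1+kT)^d$, there are at most $2(\beta+4)d\log(1+kT)=\widetilde O(d^2)$ loud rounds. $\square$

### C.2 PROOF OF PROPOSITION 1

Let $\nabla_t$ be the gradient at $\theta_*$ of the log-likelihood of the first $t-1$ rounds. It is a sum of the predictable vectors $z$, each multiplied by centered $1$-sub-Gaussian noise. For such sums, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$,
$$\|\nabla_t\|_{V_t^{-1}}^2\le\log\det V_t+2\log T\qquad\text{for all }t.$$
First-order optimality of $\hat\theta_t$ and the curvature bound give
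$$\kappa\big(\|\hat\theta_t-\theta_*\|_{V_t}^2-4\big)\le\|\nabla_t\|_{V_t^{-1}}\|\hat\theta_t-\theta_*\|_{V_t}.$$
Since $\log\det V_t\le\Delta$, we get $\|\hat\theta_t-\theta_*\|_{V_t}\le\gamma$. Fix a round in which this holds.

Put $\lambda=\sqrt{2\log(20N^2T)}$ and $\sigma_t=\sum_{\pi_t}\|z\|_{V_t^{-1}}$. Except with probability $1/(20T)$,
$$|\langle\nu_t,x_{t,i}-x_{t,j}\rangle|\le\lambda\|x_{t,i}-x_{t,j}\|_{V_t^{-1}}\qquad\text{for all }i,j.\tag{9}$$
Write $x(S)=\sum_{i\in S}x_{t,i}$, and let $y=x(S^*)-x(S_t^1)$ for an optimal $S^*$. With probability at least $0.15$, we have $\langle\nu_t,y\rangle\ge\|y\|_{V_t^{-1}}$. When this and (9) both hold, the definitions of $S_t^2$ and $S_t^1$ give
$$\langle\theta_*,y\rangle\le\langle\hat\theta_t+\gamma\nu_t,y\rangle\le\gamma\langle\nu_t,x(S_t^2)-x(S_t^1)\rangle\le\gamma\lambda\sigma_t .$$
The left side is determined before $\nu_t$ is drawn, so it is at most $10\,\mathbb E_t\min\{kB,\gamma\lambda\sigma_t\}$. Under (9), the choice of $S_t^2$ also gives $r_t^*(S_t^1)-r_t^*(S_t^2)\le\gamma(1+\lambda)\sigma_t$.

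Let $u_t=\sum_{\pi_t}\|z\|_{V_t^{-1}}^2$. Then $\sigma_t\le\sqrt{ku_t}$ and $\det V_{t+1}\ge(1+u_t)\det V_t$. Hence $\sum_t\min\{1,u_t\}\le2\Delta$. Summing separately over rounds with $u_t>1$ and $u_t\le1$ gives regret $O(kB\Delta+\gamma\lambda\sqrt{kT\Delta})$. The failure events add $O(kB)$. $\square$

## D THEORETICAL ANALYSIS OF THE LOWER BOUNDS

**Definition 1.** *A $(J,g,H)$-configuration consists of a family $\mathcal S$ of $k$-sets, a pairing protocol, and vectors $\varphi_1,\dots,\varphi_J\in[0,1]^N$, where $J\le N$ and $H\ge N^{-2}$. We require that*

- *$\max_{S\in\mathcal S}\varphi_j(S)-\min_{S\in\mathcal S}\varphi_j(S)\ge g$ for each $j$;*
- *$\sum_j\|\varphi_j\|_\pi^2\le H$ for every pairing $\pi$ that the protocol can produce.*

### D.1 FROM CONFIGURATIONS TO REGRET

**Lemma 3.** *Let $M\ge N^4$ and $T\ge N^3\log^2M$. Each $(J,g,H)$-configuration yields a class of at most $M$ functions, with $B=1$, on which every algorithm has worst-case expected regret at least*
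$$\frac1{200}\sqrt{\frac{g^2J}{H}\,T\log M}.$$

*Proof.* Let $n=\lfloor M/J\rfloor$, so that $n\ge\max\{8,J^2,\sqrt M\}$. Set
$$\lambda=\tfrac14\log n,\qquad \omega=\frac{J\lambda}{256T},\qquad \varepsilon^2=\frac{4\omega}H .$$
The assumptions give $\varepsilon\le1/2$ and $T\omega^2\le1$.

Each round draws a fresh uniform $\zeta_t\in\{\pm1\}^n$, and arm $i$ has context $(i,\zeta_t)$. The class consists of the functions
$$r^{j,a}(i,\zeta)=\varepsilon\,\zeta_a\,\varphi_{j,i},\qquad j\le J,\ a\le n.$$
Let $\mathbb P_0$ be the law of the interaction when all scores are zero.

**Choosing a direction.** Encode the outcome of a pair $e=(i,i')$ as $Y_e\in\{\pm1\}$. Under $r^{j,a}$, its mean is $\zeta_{t,a}m_{j,e}$, where
$$m_{j,e}=\tanh\big(\varepsilon(\varphi_{j,i}-\varphi_{j,i'})/2\big).$$
In every round, $\sum_j\sum_em_{j,e}^2\le\omega$. We can therefore fix $j$ with $\mathbb E_0\sum_t\sum_{e\in\pi_t}m_{j,e}^2\le\lambda/256$. Let $F$ be the event that this double sum exceeds $\lambda$. Then $\mathbb P_0(F)\le1/256$.

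Put $\tilde m_e=m_{j,e}$ in each round where the running sum, including that round, is at most $\lambda$. Otherwise put $\tilde m_e=0$. These numbers are known before the outcomes of the round. Define
$$\Lambda_{a,t}=\prod_{s\le t}\prod_{e\in\pi_s}(1+\zeta_{s,a}\tilde m_eY_e).$$
The probability measure $\tilde{\mathbb P}_a=\Lambda_{a,T}\mathbb P_0$ agrees on $F^c$ with the law under $r^{j,a}$.

**Second moments.** The process $\Lambda_{a,t}^2\exp(-\sum_{s\le t}\sum_e\tilde m_e^2)$ is a $\mathbb P_0$-supermartingale. Hence $\mathbb E_0\Lambda_{a,t}^2\le e^\lambda=n^{1/4}$. Let
$$\bar\Lambda_t=\frac1n\sum_a\Lambda_{a,t},\qquad C_t=\frac1n\sum_a\zeta_{t,a}\Lambda_{a,t-1}.$$
The signs $\zeta_{t,a}$ are independent of each other and of the past, so $\mathbb E_0C_t^2\le n^{-3/4}$.

For $\zeta=\pm1$, write $\prod_{e\in\pi_t}(1+\zeta\tilde m_eY_e)=A_t+\zeta A_t'$, separating the monomials of even and odd degree. Then $\bar\Lambda_t=A_t\bar\Lambda_{t-1}+A_t'C_t$. Given everything before the outcomes, orthogonality of the monomials gives
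$$\mathbb E_0A_tA_t'=0,\qquad \mathbb E_0A_t^2\le\cosh\omega\le e^{\omega^2/2},\qquad \mathbb E_0(A_t')^2\le\sinh\omega\le2\omega .$$
Since $J\lambda\le n^{3/4}$, it follows that
$$\mathbb E_0\bar\Lambda_T^2\le e^{T\omega^2/2}\big(1+2T\omega n^{-3/4}\big)\le2.$$
By Cauchy–Schwarz, $\frac1n\sum_a\tilde{\mathbb P}_a(F)\le\sqrt{2/256}\le1/8$.

**Regret.** Let $g'\ge g$ be the range of $\varphi_j(S)$ over $\mathcal S$. Let $y_t\in[-g'/2,g'/2]$ be the deviation of $\frac12(\varphi_j(S_t^1)+\varphi_j(S_t^2))$ from the midpoint of that range. The regret of round $t$ for $r^{j,a}$ is $\varepsilon(g'/2-\zeta_{t,a}y_t)\in[0,\varepsilon g']$. Moreover,
$$\frac1n\sum_a\tilde{\mathbb E}_a[\zeta_{t,a}y_t]=\mathbb E_0[C_ty_t]\le\frac{g'}2n^{-3/8}\le\frac{g'}4 .$$
The total regret under $\tilde{\mathbb P}_a$, averaged over $a$, is thus at least $\varepsilon g'T/4$. The event $F$ accounts for at most $\varepsilon g'T/8$ of it. So some $r^{j,a}$ has expected regret at least
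$$\frac{\varepsilon gT}8=\frac g{128}\sqrt{\frac{JT\log n}H}.$$
The claim follows from $\log n\ge\frac12\log M$. $\square$

### D.2 PROOF OF THEOREM 3

By Lemma 3, it suffices to construct configurations with large $g^2J/H$.

**(a) Blocks.** Suppose $k\le N/2$. Take the indicators of $J=\lfloor N/k\rfloor$ disjoint $k$-sets. For any pairing we may take $g=k$ and $H=2k$, so $g^2J/H\ge N/4$.

If $k>N/2$, take the indicator of one set of size $m=N-k$. Every arm lies in at most two pairs. Thus $g=m$, $H=2m$ and $g^2/H=m/2$.

**(b) A line.** Let $m=N-k$, $J=1$ and $\varphi_{1,i}=i/N$, so that $g=km/N$. The user pairs the two sets in increasing order. The $l$-th smallest element of any $k$-set lies in $[l,l+m]$. We may therefore take $H=km^2/N^2$, which gives $g^2/H=k$. The configurations of (a) remain valid for this user, and $\max\{k,(N-k)/4\}\ge N/5$.

**(c) A Hamming cube.** Set
$$q=\lfloor N/k\rfloor\ge2,\qquad D=1+\lfloor\log_qk\rfloor,\qquad c=\lfloor k/q^{D-1}\rfloor,\qquad k'=cq^{D-1}\in(k/2,k].$$
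Use $c$ copies of each point of $[q]^D$, together with $k-k'$ filler arms. This takes $qk'+k-k'\le N$ arms, and any remaining arms are unused.

For $l\in[D]$ and $a\in[q]$, let $\varphi_{(l,a)}$ be the indicator of the cube arms with $x_l=a$. Let $S_{l,a}$ consist of these $k'$ arms and the fillers. The family $\mathcal S$ consists of these $J=qD\le q^D\le N$ sets. We have $g=k'$.

The user pairs $S_{l,a}$ with $S_{l',a'}$ as follows. Each filler is paired with itself. A point $x$ is paired with a point $x'$ in the same copy of the cube:

- If $l=l'$, set $x'_l=a'$.
- If $l\ne l'$, set $x'_{l'}=a'$ and $x'_l=x_{l'}$.

All other coordinates are unchanged. This is a bijection that changes at most two coordinates of each point, so we may take $H=4k'$. Finally,
$$D\ge\max\Big\{1,\frac{\log k}{\log(N/k)}\Big\}\ge\frac\rho2,\qquad\text{so}\qquad \frac{g^2J}H=\frac{k'qD}4\ge\frac{\rho N}{32}.$$

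**(d) Pairing similar items.** Let $D$ be the largest integer with $C:=(2D)^D\le N$. Then $D\gtrsim\log N/\log\log N$. Divide $[0,1]^D$ into $C$ equal subcubes, and distribute the arms as evenly as possible among their centers. Each center receives between $N/(2C)$ and $2N/C$ arms. Let $\varphi_1,\dots,\varphi_D$ be the coordinate functions.

Since $N=2k$, the range of $\varphi_j(S)$ is the total absolute deviation of $\varphi_j$ from its median. Over the centers, the mean absolute deviation of a coordinate from any number is at least $1/4$. We may therefore take $g=k/4$.

For a $k$-set $S$, spread mass $1/k$ uniformly over the subcube of each of its arms. The resulting measure $\nu_S$ has density at most $4$. Its relative entropy with respect to the uniform measure is thus at most $\log4$.

Talagrand's inequality (1996) states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$ in every dimension, where $W_2$ is the quadratic Wasserstein distance. The coordinatewise normal distribution function is a $(2\pi)^{-1/2}$-Lipschitz bijection that maps the Gaussian measure to the uniform one. Hence $W_2(\nu_S,\mathrm{Unif})\le\sqrt{(\log4)/\pi}<0.7$.

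The empirical measure of $S$ is within $\sqrt{D/12}/(2D)<0.2$ of $\nu_S$. The empirical measures of any two $k$-sets are therefore within distance $2$. By Birkhoff's theorem, some optimal coupling between them is a bijection. The user chooses it, so we may take $H=4k$. This gives $g^2J/H=kD/64$. $\square$

### D.3 PROOF OF THEOREM 4

Take a configuration with one vector $\varphi$ of range exactly $g$. Use $d$ blocks of $n=\lfloor T/d\rfloor$ rounds. In block $l$, arm $i$ has context $\varphi_i\mathbf e_l/2$. Any remaining rounds have zero contexts. Draw $\theta_*$ uniformly from $\{\pm\varepsilon\}^d$, where $\varepsilon^2=4/(nH)\le1/d$.

We have $\mathrm{KL}(\mathrm{Ber}(\mu(y))\,\|\,\mathrm{Ber}(\mu(-y)))\le y^2/2$. Flipping coordinate $l$ of $\theta_*$ therefore changes the law of the interaction by at most $n\varepsilon^2H/8=1/2$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $1/2$.

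With $y_t$ as in Lemma 3, a round of block $l$ has regret $\frac\varepsilon2(g/2-\operatorname{sign}(\theta_{*,l})\,y_t)$. Its expectation, averaged over the sign, is at least $\varepsilon g/8$. The total regret is thus at least
$$\frac{nd\,\varepsilon g}8\gtrsim\sqrt{\frac{g^2}{H}\,dT}.$$
Under learner pairing, the indicator of $\min\{k,N-k\}$ arms gives $g^2/H=\min\{k,N-k\}/2$. Under user pairing, the line in D.2(b) gives $g^2/H=k$. $\square$

**Remark 1** (The additive term in Theorem 1(a)). Let the only super arms be two disjoint sets $A$ and $A'$. Consider $n=M-1$ epochs of $n$ rounds each, with the epoch number included in the context. Under $r^0$, the arms of $A$ score $0$ and those of $A'$ score $-1/2$. The function $r^a$ differs only in epoch $a$, where the arms of $A'$ score $1/2$.

Suppose that, under $r^0$, the learner plays $A'$ in each epoch with probability at least $1/2$. Then its regret is at least $kn/8$. Otherwise, it avoids $A'$ throughout some epoch $a$ with probability above $1/2$. This probability is the same under $r^a$, where the regret is then at least $kn/4$. So regret of order $kM$ is unavoidable at $T=(M-1)^2$, whoever pairs the arms.
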